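# Amalgams of exact graphs and the maximum cut problem

Claude

*Autonomous unpublished manuscript*

A weighted graph is exact if its maximum cut equals the eigenvalue bound $\varphi$ of Delorme and Poljak. We ask how many exact graphs must be amalgamated to obtain a given graph with $n$ vertices and nonnegative weights. Bipartite graphs are exact, but up to $\lceil\log_2 n\rceil$ of them may be needed.

We prove that $O(\log\log n)$ edge-disjoint exact subgraphs always suffice. In fact, almost every cut of such a graph is a maximum cut of an exact subgraph whose removal leaves chromatic number $O(\log^3 n)$. In this statement about almost every cut, the exponent cannot be lowered below 1. If every vertex has a twin, eight exact subgraphs suffice. Whether a constant number suffices in general remains open.

*Key words:* Max-cut, eigenvalues, semidefinite relaxation, exact graphs, chromatic number.

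## 1. Introduction

Throughout the paper, $G=(V,E)$ is a loopless graph with $n$ vertices and nonnegative edge weights $w_{ij}$. For $S\subset V$, the cut $\delta(S)$ consists of the edges with exactly one end in $S$, and $\mathrm{mc}(G)$ is the largest weight of a cut. Delorme and Poljak [7] proved that

$$\mathrm{mc}(G)\leqslant\varphi(G)=\min_{\sum u_i=0}\tfrac14\, n\,\lambda_{\max}\big(L+\mathrm{diag}(u)\big),\tag{1}$$

where $L$ is the Laplacian matrix. The number $\varphi(G)$ is also the value of the semidefinite relaxation used by Goemans and Williamson [10] (see [16]). The graph is *exact* when equality holds in (1).

It is remarked in [7] that exact graphs appear to be rare. The same paper shows that bipartite graphs are exact, and builds further examples by *amalgams*, that is, by adding the weight functions of several graphs. We study the reverse problem of decomposing an arbitrary graph into exact ones. Let $\tau(G)$ be the least number of edge-disjoint exact subgraphs whose amalgam is $G$. If only bipartite pieces are allowed, the least number is $\lceil\log_2\chi(G)\rceil$, by a theorem of Harary, Hsu and Miller [11]. We show that exact pieces do exponentially better in the worst case:

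$$\tau(G)\leqslant 3\log_2\log_2(2n)+30.\tag{2}$$

Only one of the pieces needs to be non-bipartite, and its maximum cut can be chosen at random, without looking at the graph. For all but a fraction $1/n$ of the sets $S$, the cut $\delta(S)$ is a maximum cut of an exact subgraph $H$ with

$$\chi(G-H)=O(\log^3 n),\tag{3}$$

where $G-H$ consists of the edges outside $H$. There is also a form in which the bound does not depend on $n$: if $2^{-r}n$ vertices may stay uncoloured, then $O(r^3)$ colours are enough. None of these bounds depends on the sizes of the weights.

Section 2 recalls a criterion for exactness. Section 3 contains two colouring theorems, each derived from the second derivative of an energy at its minimum. They are combined in Section 4, where we also obtain $\tau(G)\leqslant 8$ for graphs in which every vertex has a twin. Section 5 shows that a random cut provides a substitute for twins. The bounds (2) and (3) are proved in Section 6, and their limits are discussed in Section 7.

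Earlier work on exact graphs deals with particular families and operations [3, 7, 8, 12, 13], and with recognition, which is NP-complete for weighted graphs [8] and even for unweighted ones [2]. We know of no earlier study of $\tau$, and of no general bound better than the one given by bipartite pieces. (The "exact subgraph constraints" of [9] are a different notion.)

Several of our tools are borrowed. The test variations in Theorem 2 come from the theory of harmonic maps into spheres [17], and similar ones are applied to low-rank max-cut relaxations in [15]. Section 5 relies on the principle that a random sample controls all but a few members of a family, as in Clarkson [5] and, for matrices, Cohen et al. [6]. It also uses decoupling in the manner of Bourgain and Tzafriri [4].

## 2. Exact subgraphs and the number $\tau(G)$

We put $w_{ij}=0$ when $ij$ is not an edge, and in particular when $i=j$. A *subgraph* always has vertex set $V$ and keeps the original weights on its edges, so we identify it with its edge set. For $F\subset E$ and $z\in\mathbb R^V$, let

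$$L_F(z)=\sum_{ij\in F}w_{ij}(z_i-z_j)^2,\qquad Q_F(z)=\sum_{ij\in F}w_{ij}(z_i+z_j)^2 .$$

Quadratic forms are identified with their symmetric matrices. We write $A\preceq B$ if $A(z)\leqslant B(z)$ for all $z$, and $\langle A,B\rangle$ for the trace of $AB$. The sets $S$ and $V\setminus S$ are the two *sides* of a cut, and the edges outside $\delta(S)$ are *uncut*.

The following criterion is known (see [12] and [2, Proposition 1]). We include a short proof.

**Lemma 1.** *Let $F$ be a set of uncut edges with $L_F\preceq L_{\delta(S)}$. Then $H=\delta(S)\cup F$ is exact, and $\delta(S)$ is a maximum cut of $H$.*

**Proof.** Let $h$ be the weight of $\delta(S)$, and $h_i$ the weight of its edges at the vertex $i$. The numbers $u_i=4h/n-2h_i$ have sum zero. Given $y\in\mathbb R^V$, obtain $z$ from $y$ by changing the signs of the coordinates outside $S$. Then

$$L_H(y)+\sum_i u_iy_i^2=\frac{4h}{n}|y|^2-Q_{\delta(S)}(y)+L_F(y)=\frac{4h}{n}|y|^2-L_{\delta(S)}(z)+L_F(z)\leqslant\frac{4h}{n}|y|^2 .$$

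Hence $\varphi(H)\leqslant h\leqslant\mathrm{mc}(H)$, and (1) gives equality. □

The case $F=\emptyset$ shows that bipartite graphs are exact.

**Lemma 2** [11]**.** *A graph with chromatic number at most $k$ is an edge-disjoint union of $\lceil\log_2k\rceil$ bipartite graphs.*

**Proof.** Write the colours in binary, and classify each edge by the first digit in which the colours of its ends differ. □

Thus, for every exact subgraph $H$,

$$\tau(G)\leqslant 1+\lceil\log_2\chi(G-H)\rceil.\tag{4}$$

## 3. Two colouring theorems

The colourings in this section need not be proper. An edge is *monochromatic* if its ends have the same colour.

**Theorem 1.** *For every $k\geqslant2$, there is a $k$-colouring of $V$ whose set $F$ of monochromatic edges satisfies*

$$L_F\preceq\frac2k\,L_E .$$

**Proof.** Let $0<\eta<1$. Choose a continuous, even, nonnegative function $\rho$ on $\mathbb R/\mathbb Z$ with integral 1, such that $\rho\geqslant(1-\eta)k/2$ on $[-1/k,1/k]$. Since $1-\rho$ is even and has mean zero, it is the second derivative of an even function $\psi$ on $\mathbb R/\mathbb Z$.

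Let $\theta\in(\mathbb R/\mathbb Z)^V$ minimize $\sum_{ij\in E}w_{ij}\psi(\theta_i-\theta_j)$. The second derivative in any direction $z$ is nonnegative, that is,

$$\sum_{ij\in E}w_{ij}\,\rho(\theta_i-\theta_j)(z_i-z_j)^2\leqslant L_E(z).$$

Divide the circle into $k$ arcs of length $1/k$, and colour $i$ by the arc containing $\theta_i$. The inequality gives $(1-\eta)\frac k2L_F\preceq L_E$. There are finitely many colourings, so one of them works for arbitrarily small $\eta$. □

Theorem 1 is a spectral counterpart of the connectivity property of maximum $k$-cuts in [1]. It resembles the paving theorem of [14], but does not use it.

**Theorem 2.** *There is an 8-colouring of $V$ whose set $F$ of monochromatic edges satisfies*

$$L_F\preceq4\,Q_E .$$

**Proof.** Choose unit vectors $v_i\in\mathbb R^3$ minimizing $\sum_{ij\in E}w_{ij}X_{ij}$, where $X_{ij}=v_i\cdot v_j$. For vectors $p_i\perp v_i$, replace $v_i$ by $(v_i+tp_i)/|v_i+tp_i|$. The coefficient of $t^2$ in the new sum must be nonnegative:

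$$\sum_{ij\in E}w_{ij}\Big(p_i\cdot p_j-\tfrac12X_{ij}\big(|p_i|^2+|p_j|^2\big)\Big)\geqslant0 .$$

Given $f\in\mathbb R^V$, take $p_i=f_i\big(e-(e\cdot v_i)v_i\big)$, and add the inequalities for the three vectors $e$ of an orthonormal basis. The terms $|p_i|^2$ add up to $2f_i^2$, and the terms $p_i\cdot p_j$ add up to $(1+X_{ij}^2)f_if_j$. Since

$$4\big[(1+X^2)f_if_j-X(f_i^2+f_j^2)\big]=(1-X)^2(f_i+f_j)^2-(1+X)^2(f_i-f_j)^2,$$

we obtain

$$\sum_{ij\in E}w_{ij}(1+X_{ij})^2(f_i-f_j)^2\leqslant\sum_{ij\in E}w_{ij}(1-X_{ij})^2(f_i+f_j)^2\leqslant4Q_E(f).$$

Colour $i$ by the signs of the three coordinates of $v_i$, counting zero as positive. Every monochromatic edge has $X_{ij}\geqslant0$, so the left hand side is at least $L_F(f)$. □

## 4. Stars and exact subgraphs

To use Lemma 1 we must control differences between adjacent vertices on the same side. A cut controls more directly the differences between vertices with a common neighbour. The results of Section 3 let us pass from the second kind of difference to the first.

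For $D\subset E$, define

$$P_D(z)=\sum_{j\in V}\ \min_{c\in\mathbb R}\sum_{i:\,ij\in D}w_{ij}(z_i-c)^2 .$$

**Theorem 3.** *Let $D$ be a set of uncut edges with $P_D\preceq K\,L_{\delta(S)}$, where $K$ is a positive integer. Then there is a set $F\subset D$ such that*

(i) *$\delta(S)\cup F$ is exact, with maximum cut $\delta(S)$;*

(ii) *$D\setminus F$ has chromatic number at most $40K$.*

**Proof.** Apply Theorem 2 to the graph $D$, and let $F_1$ be the set of monochromatic edges. We first show that

$$L_{F_1}\preceq\tfrac52P_D.\tag{5}$$

Given $z$, let $c_j$ attain the $j$th minimum in $P_D(z)$. Put $g=(z+c)/2$ and $f=(z-c)/2$. Then $z_i-c_j=(g_i-g_j)+(f_i+f_j)$, and therefore

$$P_D(z)=\sum_{ij\in D}w_{ij}\big[(z_i-c_j)^2+(z_j-c_i)^2\big]=2L_D(g)+2Q_D(f).$$

Since $z=g+f$ and $(s+t)^2\leqslant5s^2+\frac54t^2$, we have

$$L_{F_1}(z)\leqslant5L_{F_1}(g)+\tfrac54L_{F_1}(f)\leqslant5L_D(g)+5Q_D(f).$$

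This proves (5).

Now apply Theorem 1 to the graph $F_1$ with $k=5K$, and let $F\subset F_1$ be the new set of monochromatic edges. Then $L_F\preceq\frac{2}{5K}L_{F_1}\preceq L_{\delta(S)}$, so Lemma 1 gives (i). The product of the two colourings has $40K$ colours and is proper on $D\setminus F$. □

It is convenient to treat the stars separately. For $U\subset V$ and $j\in V$, let $W_j^U=\sum_{i\in U}w_{ij}$ and

$$C_j^U(z)=\min_{c\in\mathbb R}\sum_{i\in U}w_{ij}(z_i-c)^2=\sum_{\{i,i'\}\subset U}\frac{w_{ij}w_{i'j}}{W_j^U}(z_i-z_{i'})^2,\tag{6}$$

with $C_j^U=0$ if $W_j^U=0$. This is a positive semidefinite form in the variables $z_i$, $i\in U$. The first expression shows that it increases with $U$.

Call $U$ *one-sided* if it lies in one side of the cut. For such a set, let $M^U$ be the sum of the forms $C_j^U$ over all vertices $j$ of the opposite side (so $M^\emptyset=0$). Taking $c=z_j$ in (6), we see that $M^U$ is at most the Laplacian form of the cut edges with an end in $U$. Consequently

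$$M^U\preceq L_{\delta(S)},\qquad\sum_{U\in\mathcal U}M^U\preceq2L_{\delta(S)}\tag{7}$$

for every family $\mathcal U$ of disjoint one-sided sets.

Two distinct vertices $j,j'$ are *twins* if $w_{ij}=w_{ij'}$ for every $i\in V$.

**Corollary 1.** *If every vertex of $G$ has a twin, then $G$ has an exact subgraph $H$ with $\chi(G-H)\leqslant120$. In particular, $\tau(G)\leqslant8$.*

**Proof.** From each class of $m\geqslant2$ twins, put $\lfloor m/2\rfloor$ vertices in $S$. Let $D$ be the set of all uncut edges. Twins have the same forms $C_j^U$, and $\lfloor m/2\rfloor\leqslant\lceil m/2\rceil\leqslant2\lfloor m/2\rfloor$. Hence

$$P_D=\sum_{j\in S}C_j^S+\sum_{j\notin S}C_j^{V\setminus S}\preceq M^S+2M^{V\setminus S}\preceq3L_{\delta(S)} .$$

Apply Theorem 3 with $K=3$, and then (4). □

Doubling every vertex does not change the chromatic number. So the number of bipartite pieces needed for the graphs of Corollary 1 is unbounded.

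## 5. Properties of a random cut

In Corollary 1, each uncut star was paid for by an identical star centred on the opposite side. We now show that, for almost every cut, the stars centred on the opposite side can collectively pay for all but a few exceptions.

Put $b(0)=0$ and

$$b(t)=24\,t\ln(8n/t)\qquad(0<t\leqslant n).$$

This function is increasing and concave on $[0,n]$. For $U\subset V$ and $z\in\mathbb R^V$, let

$$T(U,z)=\{j\in V: C_j^U(z)>1\}.$$

We call $S$ *mixing* if, for all $U$ and $z$, the set $T=T(U,z)$ satisfies

$$|T|\leqslant b(|U|)+4\min\big(|T\cap S|,\,|T\setminus S|\big).\tag{8}$$

**Lemma 3.** *A uniformly random set $S\subset V$ fails to be mixing with probability less than $1/n$.*

**Proof.** We use Warren's theorem [19]: if $m\geqslant d\geqslant 1$, then $m$ real polynomials of degree at most $k$ in $d$ variables realize at most $(4ekm/d)^d$ sign vectors in $\{-1,1\}^m$.

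The case $U=\emptyset$ is trivial, so let $|U|=d\geqslant1$. Multiplying $z$ by a number slightly less than 1 leaves $T(U,z)$ unchanged and makes all the values $C_j^U(z)-1$ nonzero. So each $U$ gives at most $(8en/d)^d$ sets $T(U,z)$. All the sets $U$ of size $d$ together give at most

$$(en/d)^d(8en/d)^d\leqslant(8n/d)^{2d}$$

sets $T$, and these do not depend on $S$.

A set $T$ can violate (8) only if $|T|>b(d)$ and one side contains less than a quarter of $T$. By Hoeffding's inequality, this has probability at most $2e^{-|T|/8}\leqslant2(8n/d)^{-3d}$. The total probability of a violation is therefore at most

$$2\sum_{d=1}^n\Big(\frac d{8n}\Big)^d\leqslant\frac2n\sum_{d\geqslant1}d\,8^{-d}<\frac1n .\qquad\square$$

**Lemma 4.** *Let $S$ be mixing and let $U$ be one-sided. There are numbers $a_j^U\in[0,1]$, $j\in V$, such that*

$$\sum_{j\in V}(1-a_j^U)\leqslant3\,b(|U|)\qquad\text{and}\qquad\sum_{j\in V}a_j^UC_j^U\preceq12\,M^U .$$

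**Proof.** We omit the superscript $U$ and write $b=b(|U|)$. By (8), every $z$ satisfies

$$\sum_j\min(C_j(z),1)=\int_0^1\big|T(U,z/\sqrt t)\big|\,dt\leqslant b+4M(z).\tag{9}$$

Let $Y$ be a positive semidefinite matrix, and let $z$ be a centred Gaussian vector with covariance $Y$. The variable $\xi=C_j(z)$ has mean $\mu=\langle C_j,Y\rangle$. It is a nonnegative combination of squares of standard normal variables, so $\mathbb E\xi^2\leqslant3\mu^2$. For $0\leqslant s\leqslant1$ we have $\min(\xi,1)\geqslant s\xi-s^2\xi^2/4$. Choosing $s$ with $s\mu=\frac23\min(\mu,1)$ gives

$$\mathbb E\min(\xi,1)\geqslant s\mu\big(1-\tfrac34s\mu\big)\geqslant\tfrac13\min(\mu,1).$$

Taking expectations in (9), we get

$$\sum_j\min(\langle C_j,Y\rangle,1)\leqslant3b+12\langle M,Y\rangle.\tag{10}$$

For $a\in[0,1]^V$ and $Y\succeq0$, consider

$$\Phi(a,Y)=\sum_j(1-a_j)+\Big\langle\sum_ja_jC_j-12M,\ Y\Big\rangle .$$

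Inequality (10) says that $\min_a\Phi(a,Y)\leqslant3b$ for every $Y$. The function $\Phi$ is affine in each argument, both domains are convex, and the first is compact. By the minimax theorem [18], a single $a$ satisfies $\Phi(a,Y)\leqslant3b$ for all $Y\succeq0$. The choice $Y=0$ gives the first assertion. The choice $Y=t\,zz^{\mathrm T}$ with $t\to\infty$ gives the second. □

Lemma 4 cannot be applied directly to the stars centred in $U$, since it allows more than $|U|$ exceptions. We get around this by taking $U$ at random and separating the centres of the stars from their leaves.

**Lemma 5.** *Let $S$ be mixing, let $r$ be a positive integer, and put $q=2^{14}r$. Let $R\subset V$ have at most $N$ vertices, where $2^{1-r}n\leqslant N\leqslant n$. Then there are disjoint sets $A_1,\dots,A_q\subset R$ such that*

(i) *at most $N/2$ vertices of $R$ lie in none of these sets;*

(ii) *the set $D$ of uncut edges with both ends in the same $A_t$ satisfies $P_D\preceq384\,L_{\delta(S)}$.*

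**Proof.** Fix numbers $a_j^U$ as in Lemma 4, once for every one-sided set $U$.

Give each vertex of $R$ one of $q$ colours, uniformly and independently. The $2q$ intersections of a colour class with a side are called *cells*. Independently of the colours, mark each vertex with probability $\frac12$. Write $U^\circ$ for the set of marked vertices of a cell $U$. For $j\in U$, put

$$\beta_j=\mathbb E\big[\,1-a_j^{U^\circ}\ \big|\ j\text{ is unmarked}\,\big].$$

This expectation is over the marks only, so $\beta_j$ is a function of the colouring.

*Proof of* (i). Consider the cell $U$ with a given colour and side. Conditionally on the set $U^\circ$, every other vertex of $R$ on that side belongs to $U\setminus U^\circ$ with probability $1/(2q-1)$. Taking expectations over both colours and marks, and using Lemma 4,

$$\mathbb E\sum_{j\in U}\beta_j=2\,\mathbb E\sum_{j\in U\setminus U^\circ}\big(1-a_j^{U^\circ}\big)\leqslant\frac6{2q-1}\,\mathbb E\,b(|U^\circ|)\leqslant\frac6q\,\mathbb E\,b(|U^\circ|).$$

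The expected sizes of the $2q$ sets $U^\circ$ add up to at most $N/2$. Since $b$ is concave and increasing,

$$\mathbb E\sum_{j\in R}\beta_j\leqslant12\,b\Big(\frac N{4q}\Big)=\frac{72N}q\ln\frac{32qn}N .$$

Here $32qn/N\leqslant2^{r+18}r\leqslant2^{19r}$, so the logarithm is at most $14r$. The right hand side is thus at most $1008N/2^{14}<N/16$.

Fix a colouring with $\sum_j\beta_j\leqslant N/16$. Call $j$ *good* if $\beta_j\leqslant\frac18$, and let $A_t$ be the set of good vertices of colour $t$. At most $N/2$ vertices of $R$ are not good.

*Proof of* (ii). From now on only the marks are random. Let $j$ be a good vertex of a cell $U$. For distinct $i,i'\in U\setminus\{j\}$,

$$\mathbb E\big[a_j^{U^\circ}\mathbf 1_{\{i,i'\in U^\circ\}}\big]\geqslant\tfrac12\,\mathbb E\big[a_j^{U^\circ}\mathbf 1_{\{i,i'\in U^\circ\}}\ \big|\ j\text{ is unmarked}\big]\geqslant\tfrac12\big(\tfrac14-\beta_j\big)\geqslant\tfrac1{16}.$$

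Pairs containing $j$ contribute nothing to (6), and $W_j^{U^\circ}\leqslant W_j^U$. Comparing the coefficients of $(z_i-z_{i'})^2$ in (6), we obtain

$$C_j^U\preceq16\,\mathbb E\big[a_j^{U^\circ}C_j^{U^\circ}\big].$$

Sum over the set $U'$ of good vertices of $U$. By Lemma 4 and the monotonicity of the forms,

$$\sum_{j\in U'}C_j^{U'}\preceq\sum_{j\in U'}C_j^U\preceq192\,\mathbb E\,M^{U^\circ}\preceq192\,M^U .$$

The sum of the left hand sides over all cells is $P_D$. By (7), it is at most $384\,L_{\delta(S)}$. □

## 6. Existence of a decomposition into few exact graphs

We can now state the main result.

**Theorem 4.** *Let $G$ be a graph with $n$ vertices and nonnegative weights. All but fewer than $2^n/n$ of the sets $S\subset V$ have the following property. For every positive integer $r$, there are a subgraph $H\supset\delta(S)$ and a set $Z$ of at most $2^{-r}n$ vertices such that*

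(i) *$H$ is exact, with maximum cut $\delta(S)$;*

(ii) *the graph induced by $G-H$ on $V\setminus Z$ has chromatic number at most $2^{28}r^3$.*

**Proof.** By Lemma 3, it is enough to treat a mixing set $S$. Apply Lemma 5 with $R=V$ and $N=n$. Apply it again to the vertices left over, with $N=n/2$, and continue until it has been applied $r$ times.

This gives $rq=2^{14}r^2$ disjoint sets, which we call *blocks*. They cover all vertices except a set $Z$ of size at most $2^{-r}n$.

Let $D_1,\dots,D_r$ be the edge sets given by the $r$ applications, and let $D$ be their union. No vertex meets two of these edge sets. Hence

$$P_D=P_{D_1}+\dots+P_{D_r}\preceq384\,r\,L_{\delta(S)} .$$

Theorem 3 gives a set $F\subset D$ such that $H=\delta(S)\cup F$ satisfies (i), together with a proper colouring of $D\setminus F$ with $15360\,r<2^{14}r$ colours.

Every edge of $G-H$ is uncut. If it has no end in $Z$, then it either joins two different blocks or belongs to $D\setminus F$. Labelling each vertex outside $Z$ by its block and its colour therefore gives a proper colouring with at most $2^{28}r^3$ labels. □

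**Corollary 2.** *Let $G$ be a graph with $n$ vertices and nonnegative weights. For all but fewer than $2^n/n$ of the sets $S$, the cut $\delta(S)$ is a maximum cut of an exact subgraph $H$ with*

$$\chi(G-H)\leqslant2^{28}\big(\log_2(2n)\big)^3 .$$

*Consequently $\tau(G)\leqslant3\log_2\log_2(2n)+30$.*

**Proof.** Take $r=\lfloor\log_2n\rfloor+1$ in Theorem 4. Then $|Z|<1$, so $Z$ is empty. The bound on $\tau(G)$ follows from (4). □

The other end of the range of $r$ gives a statement of Ramsey type.

**Corollary 3.** *Every graph with $n$ vertices and nonnegative weights has a set of at least $2^{-29}n$ vertices such that one exact subgraph contains all the edges between these vertices.*

**Proof.** Take $r=1$ in Theorem 4, and choose the largest colour class in (ii). □

With "bipartite" in place of "exact", such a set could have only two vertices in $K_n$.

The exact subgraph in Corollary 3 must be allowed to use other vertices as well. To see this, give $K_n$ the weights $w_{ij}=m_im_j$, where the numbers $m_i\in(1,2)$ are linearly independent over $\mathbb Q$. By Laurent and Poljak [13], a complete graph with positive weights of this product form is exact only if the $m_i$ split into two parts of equal sum, or one of them exceeds the sum of the others. So in this example no set of three or more vertices induces an exact graph.

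## 7. Final remarks

For a typical cut, a power of $\log n$ is unavoidable in Corollary 2.

**Theorem 5.** *There are unweighted graphs $G$ with $n\to\infty$ vertices in which all but $o(2^n)$ of the sets $S$ have the following property: if $\delta(S)$ is a maximum cut of a subgraph $H$, then $\chi(G-H)\geqslant\lfloor\frac12\log_2n\rfloor$.*

**Proof.** Let $s=\lfloor\frac12\log_2n\rfloor$. Let $G$ consist of $\lfloor n/s\rfloor$ disjoint copies of $K_s$ and some isolated vertices. For a random $S$, the probability that no copy is one-sided is $(1-2^{1-s})^{\lfloor n/s\rfloor}$, which tends to 0. If $H$ had an edge in a one-sided copy, then moving one end of that edge to the other side would increase the cut. So this copy of $K_s$ lies in $G-H$. □

Thus the best exponent in (3), for almost every cut, lies between 1 and 3. We have made no attempt to reduce the numerical constants, and the proofs are existence proofs, with no claim about running time.

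We have not determined the order of growth of $\max\tau(G)$. Theorem 5 says nothing about a well chosen cut, and the only lower bound we know is $\tau(G)\geqslant2$ for graphs which are not exact. By Corollary 1, any example with large $\tau$ is destroyed by doubling its vertices. This leads us to conjecture that $\tau$ is bounded by an absolute constant on all graphs with nonnegative weights. By Theorem 3, it would be enough to find a cut $\delta(S)$ and a colouring with a bounded number of colours whose set $D$ of monochromatic uncut edges satisfies $P_D\preceq K\,L_{\delta(S)}$ with $K$ bounded.
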